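# Worst-case ratios of non-separable approximate linear programs on bus lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laumer & Barz (2023) bound the optimal expected revenue of a network by grouping its resources into non-separable subnetworks. For bus lines with independent demand, we determine up to absolute constants the worst-case ratio between their bound and the optimal revenue when the partition is chosen optimally. If itineraries have at most $L$ legs, every leg has at least $C$ seats, and subnetworks have at most $q$ legs, the ratio is of order
$$1+\frac{\ln L}{\ln q+C\ln\big(2+(\ln L)/C\big)}.$$
For stationary demand and fares, the second term of the denominator becomes $C\ln(2+\ln L)$.

For fixed capacity, reductions of polynomial size therefore have the same worst-case order as the deterministic linear program, and a bounded ratio requires $q=L^{\Omega(1)}$. An interleaved partition that ignores fares and demand attains the optimal order, whereas subnetworks of consecutive legs need $q=\Omega(L)$ for a bounded ratio. For one seat and nested itineraries, the ratio tends to exactly $k$ when $k\ge2$ is fixed, $q\to\infty$ and $q^{k-1}\ll L\le q^k$.

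**Keywords:** Revenue management, Approximate dynamic programming, Non-separability, Worst-case analysis

## 1. Introduction and literature review

Itineraries on a bus line overlap heavily, so the value of a seat on one leg depends on the seats left on many others. Laumer & Barz (2023) account for this by partitioning the legs into subnetworks and approximating the value function by a sum of arbitrary functions, one per subnetwork. Their experiments show tighter bounds, with returns that diminish in the subnetwork size and in the capacity. They ask for better ways to choose the partition. Since their linear programs grow exponentially in the subnetwork size, it matters how much the best partition of a given size can achieve.

We answer this question in the worst case over bus lines with independent demand. Our results are as follows:

1. We find the ratio between the best subnetwork bound and the optimal revenue up to absolute constants, jointly in the itinerary length, the subnetwork size and the capacity. We do so for both general and stationary demand.
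2. The lower bound holds for every partition, even one chosen with full knowledge of the instance. It applies to the unreduced approximate linear program (ALP), so a better reduction cannot overcome it.
3. The optimal order is attained by an explicit partition that interleaves legs at different spacings. On lines of equal capacity, we also find the order for subnetworks of consecutive legs, which can be larger by an unbounded factor.
4. For one seat and nested itineraries, we obtain the exact limit of the ratio when $L$ lies between consecutive powers of $q$.

### 1.1. Literature review

Adelman (2007) studies the affine ALP for network revenue management. Kunnumkal & Talluri (2016) and Vossen & Zhang (2015) show that the general separable ALP has a compact form, whose value is the Lagrangian bound of Topaloglu (2009). Cooper & Homem-de-Mello (2007) decompose a network into pairs of legs, and Laumer & Barz (2023) allow subnetworks of any size. Other non-separable approximations appear in Ma, Rusmevichientong, Sumida, & Topaloglu (2020) and Adelman, Barz, & Olivares-Nadal (2025). We know of no published worst-case analysis of subnetwork bounds on a line.

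The closest results compare online policies for interval requests with the hindsight optimum. For one seat, Im & Wang (2011) prove a gap of $\Omega(\log L/\log\log L)$, which Chawla, Miller, & Teng (2019) match by rounding the deterministic linear program (DLP). For $C<\log L$ seats, Theorems 1.2 and 1.3 in the arXiv version of the latter paper give
$$O\Big(\frac{\log L}{C(\log\log L-\log C)}\Big)\quad\text{and}\quad\Omega\Big(\frac{\log L}{C\log\log L}\Big).$$
These results correspond to $q=1$. In our problem, the first order is the correct one for general demand and the second for stationary demand.

Our hard instances follow the multi-scale pattern of those lower bounds, and our rounding uses the idea of Chawla et al. of reserving seats for groups of requests. The general-demand half of Proposition 3 is essentially their upper bound. We include a short proof because we need the same tools for stationary demand.

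The analysis of the interleaved partition uses three known devices: the splitting of intervals into logarithmically many families (see Elbassioni, Fouz, & Swamy, 2013), the grouping of requests by bottleneck capacity (Chakrabarti, Chekuri, Gupta, & Kumar, 2007), and online interval coloring (Kierstead & Trotter, 1981).

Hu & Wu (2025) obtain constant-factor policies when seats are assigned at booking, and they solve the one-seat problem in polynomial time. Our lower bounds hold already for one seat. They thus reflect the form of the approximation rather than computational hardness.

### 1.2. Outline

Section 2 introduces the bounds, and Section 3 states the main theorem. Section 4 proves its lower bound, and Sections 5 and 6 prove its upper bound. Section 7 treats consecutive subnetworks and nested itineraries. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Model

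A bus line has legs $i=1,\dots,I$ with integer capacities $c_i\ge C$, where $C\ge1$ is an integer. Product $j$ uses one seat on each leg of an interval $A_j$, its *itinerary*, where $1\le|A_j|\le L$. In each period $t=1,\dots,T$, independently of the other periods, at most one request arrives. It is for product $j$ with probability $p_{t,j}$ and pays $f_{t,j}\ge0$ if accepted. An instance is *stationary* if neither $p_{t,j}$ nor $f_{t,j}$ depends on $t$. We write $Z$ for the optimal expected revenue and assume $Z>0$.

Let $\mathbf a_j$ be the incidence vector of $A_j$. Then $Z$ is the minimum of $v_1(\mathbf c)$ subject to $v_{T+1}=0$ and
$$v_t(\mathbf r)\ge v_{t+1}(\mathbf r)+\sum_jp_{t,j}\big(u_jf_{t,j}+v_{t+1}(\mathbf r-u_j\mathbf a_j)-v_{t+1}(\mathbf r)\big)\tag{1}$$
for all periods $t$, all remaining capacities $\mathbf r$ (only $\mathbf r=\mathbf c$ if $t=1$), and all binary vectors $\mathbf u$ with $u_j\mathbf a_j\le\mathbf r$.

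The DLP bound is
$$Z_{DLP}=\max\Big\{\sum_{t,j}f_{t,j}w_{t,j}\ :\ 0\le w_{t,j}\le p_{t,j},\ \sum_t\sum_{j:\,i\in A_j}w_{t,j}\le c_i\ \ \forall i\Big\}.$$

### 2.2. Bounds from a partition

Let $\Pi=(\mathcal I_n)_n$ partition the legs into subnetworks, which need not be intervals. We call $\Pi$ a *$q$-partition* if $|\mathcal I_n|\le q$ for all $n$. Laumer & Barz (2023) associate three bounds with $\Pi$.

The ALP bound $Z_{NSEP}(\Pi)$ is the minimum of $v_1(\mathbf c)$ over solutions of (1) of the form $v_t(\mathbf r)=\sum_nW_{t,n}(\mathbf r_n)$, where $\mathbf r_n=(r_i)_{i\in\mathcal I_n}$.

The bound $Z'_{NSEP}(\Pi)$ is the value of their compact post-arrival reduction, given by their (8)–(13). Its variables are state-action probabilities for each subnetwork, so it can be read as follows. Maximize $\sum_{t,j}p_{t,j}f_{t,j}\mu_{t,j}$, subject to each subnetwork having a randomized *local policy* that accepts a request for $j$ in period $t$ with overall probability $\mu_{t,j}$. A local policy sees all requests but respects only the capacities of its own legs.

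Their heuristic reduction adds constraints to this program and has value $Z^H_{NSEP}(\Pi)$. We have
$$Z\le Z_{NSEP}(\Pi)\le Z^H_{NSEP}(\Pi)\le Z'_{NSEP}(\Pi)\le Z_{DLP}.\tag{2}$$
The first three inequalities are part of their Theorem 3. The last holds because $w_{t,j}=p_{t,j}\mu_{t,j}$ is feasible for the DLP.

They also allow some legs to enter the approximation affinely. Making these legs singleton subnetworks enlarges the function space, so our lower bounds cover that variant too.

**Running Example.** Take eight legs with one seat each. In period $t\le8$, leg $t$ is requested with probability $1/8$ at fare $1$. In period 9, the whole line is requested with probability $1/8$ at fare $8$. A single-leg fare covers the expected fare it can displace, so accepting whenever possible is optimal, and $Z=1+(7/8)^8\approx1.344$.

The same argument applies within each subnetwork. If the largest one has $q$ legs, then $Z'_{NSEP}(\Pi)=1+(7/8)^q$. This is about $1.875$, $1.766$ and $1.586$ for $q=1,2,4$.

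## 3. The worst-case ratio of the best partition

Let $Z^\bullet$ be any one of the three partition bounds, and define
$$\rho(L,q,C)=\sup\ \min_{q\text{-partitions }\Pi}\ \frac{Z^\bullet(\Pi)}{Z}.$$
In the *general setting*, the supremum is over all instances of Section 2.1. In the *stationary setting*, it is over the stationary ones. Put
$$D=\begin{cases}C\ln\big(2+(\ln L)/C\big)&\text{in the general setting},\\ C\ln(2+\ln L)&\text{in the stationary setting},\end{cases}\qquad \Psi(L,q,C)=\frac{\ln L}{\ln q+D}.$$

**Theorem 1.** *In both settings, for each of the three bounds and all integers $L,q,C\ge1$,*
$$\frac{1+\Psi(L,q,C)}{16}\le\rho(L,q,C)\le1368\,\big(1+\Psi(L,q,C)\big).$$
*The lower bound holds with all capacities equal to $C$. The upper bound is achieved by a partition that depends only on $L$, $q$ and the capacities.*

The denominator of $\Psi$ shows how subnetwork size and capacity substitute for each other. Subnetworks improve the worst-case order only when $\ln q$ is large compared with $D$.

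Now fix $C$. A subnetwork with $q$ legs contributes at least $2^q$ variables to either compact reduction. Our hard instances have $O(L)$ legs, products and periods, so a reduction of polynomial size has $q=O(\ln L)$ on them. Its worst-case ratio is then $\Theta(\ln L/\ln\ln L)$, the same order as for the DLP. A bounded ratio is possible exactly when $q=L^{\Omega(1)}$.

## 4. A lower bound for every partition

The ALP loses track of correlations between subnetworks. If each subnetwork is unlikely to sell out a leg, the ALP therefore collects almost every fare, even when some leg of the line is nearly certain to sell out.

**Lemma 1.** *Let $0<\eta<1$. Suppose that, for every subnetwork of $\Pi$, the probability that one of its legs $i$ receives at least $c_i$ requests during the horizon is at most $\eta$. Then*
$$Z_{NSEP}(\Pi)\ge(1-\eta)\sum_{t,j}p_{t,j}f_{t,j}.$$

We apply this to *tree instances* with integer parameters $h\ge1$ and $b\ge2$ and a real parameter $K\ge1$. The line has $I=b^{h-1}$ legs of capacity $C$. For each level $\ell=0,\dots,h-1$, cut it into intervals of length $b^\ell$. Each interval is a product whose fare equals its length. These products form a complete $b$-ary tree, and the number $T$ of periods equals the number of products. There are two versions:

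- In the *ordered* version, each product has its own period, in which it is requested with probability $1/K$. Lower levels come first.
- In the *stationary* version, $p_{t,j}=1/(KT)$ for all $t$ and $j$.

In both versions, $\sum_{t,j}p_{t,j}f_{t,j}=hI/K$. The running example is the ordered version with $h=2$, $b=K=8$ and $C=1$. When $b$ is large, a policy can earn the expected fares of only about $C$ levels.

**Lemma 2.** *The ordered tree instance has $Z\le CI(1/K+1/b)$. The stationary tree instance has $Z\le CI(1/K+h/b)$.*

The number of requests for a given leg is a sum of independent Bernoulli variables with total mean $h/K$. It reaches $C$ with probability at most $(h/K)^C/C!\le(eh/(KC))^C$. Hence Lemma 1 applies to every $q$-partition with
$$\eta=q\Big(\frac{eh}{KC}\Big)^C,\tag{3}$$
provided this number is less than 1.

**Proposition 1.** *In both settings, there is an instance with $I\le L$ and all capacities equal to $C$ on which every $q$-partition satisfies $Z_{NSEP}(\Pi)\ge\frac1{16}(1+\Psi(L,q,C))Z$.*

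*Proof.* If $\Psi\le15$, this follows from (2). Otherwise, let
$$k=\lfloor\Psi/3\rfloor,\qquad h=kC,\qquad K=\lceil ek(2q)^{1/C}\rceil\le4k(2q)^{1/C}.$$
Use the ordered instance with $b=K$ in the general setting, and the stationary instance with $b=hK$ in the stationary setting.

By (3), $\eta\le1/2$, so $Z_{NSEP}(\Pi)\ge hI/(2K)$. Lemma 2 gives $Z\le2CI/K$. The ratio is therefore at least
$$k/4\ge(\Psi-3)/12\ge(1+\Psi)/16.$$

It remains to check that $I\le L$. Since $D\ge C\ln2$, we have $kC\le(\ln L)/2$. In the general setting,
$$\ln I\le h\ln b\le k\big(\ln q+C\ln(8k)\big),\qquad 8k\le\big(2+(\ln L)/C\big)^3.$$
In the stationary setting,
$$\ln I\le k\big(\ln q+C\ln(8k^2C)\big),\qquad 8k^2C\le(2+\ln L)^3.$$
In either case, $\ln I\le3k(\ln q+D)\le\ln L$. ∎

The proof of Lemma 1 gives each subnetwork a local policy with the same acceptance probabilities $\mu_{t,j}=1-\eta$. Proposition 1 therefore also holds for the post-arrival program that requires a local policy for *every* set of at most $q$ legs at once.

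## 5. The interleaved partition

Short itineraries call for subnetworks of nearby legs, while long itineraries call for subnetworks of widely spaced legs. One partition can serve both, because widely spaced subnetworks use up few legs.

The *tier* of leg $i$ is $\kappa(i)=\lfloor\log_2c_i\rfloor$. The tier of a product is the smallest tier among its legs. Let $s=q+1$ and $B=\lceil\log_sL\rceil$. We partition each tier separately:

1. Number the legs of the tier $1,2,\dots$ from left to right.
2. Give leg number $x$ the *grade* $d$, where $d\le B$ is largest such that $s^d$ divides $x$.
3. For $d<B$, group the legs of grade $d$ that share the value $\lfloor x/s^{d+1}\rfloor$. Leave the legs of grade $B$ as singletons.

Each group has at most $s-1=q$ legs. We denote the resulting $q$-partition by $\Pi^*$.

**Running Example.** For $q=2$, the subnetworks of grade 0 are $\{1,2\}$, $\{4,5\}$ and $\{7,8\}$. The only subnetwork of grade 1 is $\{3,6\}$.

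**Proposition 2.** *On every bus line, $Z'_{NSEP}(\Pi^*)\le24\big(\lceil\log_{q+1}L\rceil+1\big)Z$.*

The proof relies on the fact that checking capacity on a suitable subset of the legs costs only a constant factor.

**Lemma 3.** *Let $G$ be a set of legs. Suppose an online rule selects requests so that*

*(i) every selected product contains a leg of $G$ of the product's own tier, and*

*(ii) every $g\in G$ lies in at most $c_g$ selected requests of tier $\kappa(g)$.*

*Then the expected total fare of the selected requests is at most $24Z$.*

*Proof of Proposition 2.* Consider the legs of product $j$ that belong to its own tier. Their numbers are consecutive, and there are at most $L\le s^B$ of them. Call their largest grade $d$ the grade of $j$, and call those that attain it the *key legs* of $j$.

All key legs of $j$ lie in one subnetwork. Indeed, if $d=B$, there is only one key leg. If $d<B$, none of the consecutive numbers is divisible by $s^{d+1}$, so they share the value $\lfloor x/s^{d+1}\rfloor$.

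Take an optimal $\mu$ for $Z'_{NSEP}(\Pi^*)$ and run all its local policies on the same stream of requests. Fix a grade $d$. Select a request of grade $d$ whenever it is accepted by the local policy that holds its key legs.

Let $G$ consist of all legs of grade $d$. Condition (i) holds by construction. If a selected product of tier $\kappa(g)$ contains $g\in G$, then $g$ is one of its key legs. It was thus accepted by the local policy holding $g$, which gives (ii). By Lemma 3,
$$\sum_t\ \sum_{j\text{ of grade }d}p_{t,j}f_{t,j}\mu_{t,j}\le24Z.$$
Summing over $d=0,\dots,B$ proves the claim. ∎

## 6. The effect of capacity

When $\ln q<D$, the DLP already has the order stated in Theorem 1.

**Proposition 3.** *In both settings, $Z_{DLP}\le684\big(1+(\ln L)/D\big)Z$.*

We use two lemmas. The first turns a classification of the requests into a policy. Here a *request* is a pair $(t,j)$ with positive weight $w_{t,j}$.

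**Lemma 4.** *Let $w$ be feasible for the DLP, and let $m\ge0$. Suppose the requests are divided into classes so that*

*(i) for each request $(t,j)$, the requests $(t',j')$ of its class with $t'<t$ and $A_{j'}\subsetneq A_j$ have total weight at most 1, and*

*(ii) each leg $i$ is used by at most $mc_i$ classes.*

*Then $\sum_{t,j}f_{t,j}w_{t,j}\le36(1+m)Z$.*

The second lemma supplies the classes. In a list of intervals, call $A'$ a *predecessor* of $A$ if it is listed earlier and $A'\subseteq A$.

**Lemma 5.** *Consider a finite list of positively weighted intervals of length at most $L$, with total weight at most $\omega$ on each leg. For every $\lambda\ge1$, the intervals can be given integer ranks between $0$ and $(\ln L+\lambda\omega)/(1+\ln\lambda)$ so that, for each interval, no predecessor has a larger rank and the predecessors of equal rank weigh at most 1 in total.*

*Proof of Proposition 3.* Let $w$ be optimal for the DLP. A product of tier $\kappa$ that uses leg $i$ contains the nearest leg of tier $\kappa$ on one side of $i$, counting $i$ itself. Hence tier $\kappa$ puts weight at most $2^{\kappa+2}$ on any leg.

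Leg $i$ is used only by the tiers from $\lfloor\log_2C\rfloor$ to $\kappa(i)$. There are at most $2c_i/C$ of them, and their values $2^\kappa$ sum to at most $2c_i$.

*General setting.* List the requests of each tier $\kappa$ in order of time. Apply Lemma 5 with $\omega=2^{\kappa+2}$ and $\lambda=1+(\ln L)/C$. Let a class consist of the requests of equal tier and rank. Condition (i) of Lemma 4 holds, and counting ranks shows that (ii) holds with
$$m=2+\frac{2(\ln L)/C+8\lambda}{1+\ln\lambda}\le10+10\,\frac{\ln L}{D}.$$

*Stationary setting.* If $T\le C$, every request can be accepted and $Z=Z_{DLP}$. Otherwise, average $w$ over time, so that $w_{t,j}=w_j$. Divide the horizon into consecutive phases $1,\dots,C$ of at most $2T/C$ periods each.

List the products of tier $\kappa$ with $w_j>0$ by increasing length. Give product $j$ the weight $2Tw_j/C$, which bounds its total weight in any one phase. Apply Lemma 5 with $\omega=2^{\kappa+3}/C$ and $\lambda=1+\ln L$. Classify the request $(t,j)$ by its tier and by the sum
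$$\operatorname{rank}(j)+\operatorname{phase}(t).$$

Within a tier, if $t'<t$ and $A_{j'}\subsetneq A_j$, then neither summand is larger for $(t',j')$ than for $(t,j)$. The sums can thus agree only if both summands agree, and (i) follows from Lemma 5. The number of classes in a tier is at most its largest rank plus $C$. So (ii) holds with
$$m=2+\frac{2\ln L+16\lambda}{C(1+\ln\lambda)}\le18+18\,\frac{\ln L}{D}.$$

In both settings, Lemma 4 now gives the claim. ∎

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and (2). For the upper bound, use $\Pi^*$. If $\ln q\ge D$, then $\log_{q+1}L\le2\Psi$, and Proposition 2 bounds the ratio by $48(1+\Psi)$. Otherwise $(\ln L)/D\le2\Psi$, and Proposition 3 with (2) bounds it by $684(1+2\Psi)$. ∎

## 7. Two restricted settings

### 7.1. Consecutive subnetworks

Cutting the line into stretches of consecutive legs is perhaps the most natural choice. In the worst case, its only effect is to replace $L$ by $L/q$.

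**Theorem 2.** *Let $q\le L$, let all capacities equal $C$, and require every subnetwork to be an interval. In both settings and for each of the three bounds, the worst-case ratio of the best such $q$-partition is*
$$\Theta\big(1+\Psi(\lceil L/q\rceil,1,C)\big).$$

*Proof.* For the lower bound, take the instance of Proposition 1 with parameters $(\lfloor L/q\rfloor,2,C)$. Replace each leg by $q$ consecutive copies, keeping the fares. This leaves $Z$ unchanged. An interval of at most $q$ new legs meets the copies of at most two old legs, so Lemma 1 applies with the same $\eta$. The ratio is thus at least $(1+\Psi(\lfloor L/q\rfloor,2,C))/16$. This has the stated order because $D\ge\ln2$.

For the upper bound, cut the line after every multiple of $q$, and take an optimal $\mu$. A product containing no multiple of $q$ lies within one subnetwork. The local policies can sell these products simultaneously, so they contribute at most $Z$.

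The other products define an instance on the shorter line $G$ formed by the multiples of $q$. Its itineraries have at most $\lceil L/q\rceil$ legs, and $p_{t,j}\mu_{t,j}$ is feasible for its DLP. By Proposition 3, these products contribute at most $684(1+\Psi(\lceil L/q\rceil,1,C))$ times the optimal revenue on $G$. By Lemma 3, that revenue is at most $24Z$. ∎

For fixed $C$ and $q=\lceil\sqrt L\rceil$, consecutive subnetworks thus have worst-case ratio $\Theta(\ln L/\ln\ln L)$. The interleaved partition of the same size has ratio at most 72.

### 7.2. Nested itineraries

Itineraries are *nested* if any two are disjoint or one contains the other. For one seat, the tree instances are asymptotically the worst in this class, including the constant.

**Theorem 3.** *Fix an integer $k\ge2$. Let $q\to\infty$ with $L\le q^k$ and $L/q^{k-1}\to\infty$. Over lines with one seat per leg and nested itineraries, the worst-case ratio of the best $q$-partition tends to $k$. This holds in both settings and for each of the three bounds.*

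*Proof.* For the lower bound, use the stationary tree instance with $h=k$, $b=\lfloor L^{1/(k-1)}\rfloor$ and $K=\sqrt{bq}$. Then $q/K\to0$ and $K/b\to0$. By Lemmas 1 and 2 and (3), every $q$-partition has ratio at least
$$k\,\frac{1-ekq/K}{1+kK/b}\longrightarrow k.$$

For the upper bound, assume $q\ge2k$. Let band 1 contain the itineraries of length at most $q$. For $d=2,\dots,k$, let band $d$ contain those with length in $(q^{d-1},q^d]$.

Process the bands $d=k,\dots,2$ in this order. In each inclusion-minimal itinerary of band $d$, choose one *representative* uniformly among the legs not yet chosen. These minimal itineraries are disjoint. By nestedness, an itinerary of a lower band therefore contains at most one representative of band $d$. At least $q/2$ legs are thus available for each choice, and a given leg becomes a representative with probability at most $2k/q$.

Form one subnetwork for each inclusion-maximal itinerary of each band $d$. If $d\ge2$, it consists of the band-$d$ representatives in that itinerary. If $d=1$, it consists of the legs of that itinerary that are not representatives. Drop empty sets and leave all other legs as singletons. The result is a $q$-partition $\Pi$.

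Call a product of band $d$ *regular* if it contains a leg of the subnetwork formed for the maximal band-$d$ itinerary around it. Take an optimal $\mu$ and fix $d$. Sell each regular product of band $d$ when the local policy of that subnetwork accepts it. The products sold on any one leg form a chain. The smallest contains a leg of their common subnetwork, and all of them use that leg. The sales are therefore feasible, and the regular products of all bands contribute at most $kZ$.

Every other product lies in band 1 and consists only of representatives, so it has fewer than $k$ legs. Let $V_i$ be the optimal revenue from the products that use leg $i$ and have fewer than $k$ legs. The irregular products contribute at most the sum of $V_i$ over the representatives.

The maximal itineraries among those with fewer than $k$ legs are disjoint. Choosing the leg with the largest $V_i$ in each and running the corresponding policies together shows that $\sum_iV_i\le kZ$. Averaging over the random choices, some $q$-partition satisfies
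$$Z'_{NSEP}(\Pi)\le\big(k+2k^2/q\big)Z.\qquad∎$$

## 8. Conclusion

On a bus line, the worst-case accuracy of subnetwork bounds depends on the subnetwork size only through its logarithm. No choice of partition and no exact reduction of the ALP improves this order. Placement still matters, since interleaved subnetworks achieve a bounded ratio at a far smaller size than consecutive ones.

These results concern upper bounds on long lines, and we have not optimized the constants in Theorems 1 and 2. They do not assess the policies induced by the approximation. On a particular instance, a data-driven partition may also be better than the interleaved one. Two questions remain open: the exact leading constant when itineraries cross, and whether the best partition of a given line can be approximated efficiently within a constant factor.

## Appendix A. Proof of Lemma 1

For each subnetwork $n$, consider the process that accepts every request and is reset to full capacity $\mathbf c_n$ as soon as one of its legs reaches zero. All these processes use the same requests. Let $Y^n_t$ be the state at the start of period $t$, and let $\widehat Y^n_t$ be the state after that period's request but before any reset. Write $Y_t$ and $\widehat Y_t$ for the combined states.

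After any reset, another one requires some leg $i$ of the subnetwork to receive $c_i$ further requests. Since periods are independent, this has conditional probability at most $\eta$. The same bound holds for the first reset. The expected number of resets is thus at most $\eta/(1-\eta)$.

Define measures on the states of subnetwork $n$ by
$$\sigma^n_1=\eta\,\delta_{\mathbf c_n},\qquad \sigma^n_{t+1}=\sigma^n_t+(1-\eta)\big(\operatorname{law}\widehat Y^n_t-\operatorname{law}Y^n_{t+1}\big).\tag{A.1}$$
Each has total mass $\eta$. The increment is nonnegative except at $\mathbf c_n$, where it equals $-(1-\eta)$ times the probability of a reset in period $t$. By the bound on resets, $\sigma^n_t\ge0$. Let $\sigma_t=\eta\bigotimes_n(\sigma^n_t/\eta)$, whose marginals are the $\sigma^n_t$.

Let $v_t=\sum_nW_{t,n}$ satisfy (1). Every entry of $Y_t$ is positive, so $\mathbf u=\mathbf 1$ is feasible there. Also, $\mathbf u=\mathbf 0$ is always feasible. Hence
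$$\mathbb E\,v_t(Y_t)\ge\sum_jp_{t,j}f_{t,j}+\mathbb E\,v_{t+1}(\widehat Y_t),\qquad\int v_t\,d\sigma_t\ge\int v_{t+1}\,d\sigma_t.$$
Put $H_t=(1-\eta)\mathbb E\,v_t(Y_t)+\int v_t\,d\sigma_t$. Since $v_{t+1}$ is a sum over subnetworks, (A.1) gives
$$(1-\eta)\mathbb E\,v_{t+1}(\widehat Y_t)+\int v_{t+1}\,d\sigma_t=H_{t+1}.$$
Therefore $H_t\ge(1-\eta)\sum_jp_{t,j}f_{t,j}+H_{t+1}$. Sum over $t$, and use $H_1=v_1(\mathbf c)$ and $H_{T+1}=0$. ∎

## Appendix B. Proof of Lemma 2

Fix a policy, and let $R$ be the root of the tree. For a node $A$, let $M_A$ be the largest number of seats on any leg of $A$ that have been sold to proper descendants of $A$. Thus $M_A=0$ at the leaves, the values do not decrease towards the root, and $M_R\le C$.

**Ordered version.** We use the final values of $M_A$. Each is determined before the first period of the level of $A$.

Fix a node $P$ with children $A$, and let $M^*=\max_AM_A$. The expected number of sales among children with $M_A<M^*$ is at most
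$$\frac1K\,\mathbb E\sum_A(M^*-M_A).$$
Let $N$ count the sales among children with $M_A=M^*$. After the first such sale, the expected number of further requests for children of $P$ is at most $b/K$. Moreover, $M_P-M^*$ is the indicator of $N\ge1$. Hence
$$\mathbb E\,N\le(1+b/K)\,\mathbb E(M_P-M^*).$$

Each child has fare $|A|=|P|/b$. The expected revenue from the children of $P$ is therefore at most
$$\Big(\frac1K+\frac1b\Big)\,\mathbb E\Big(|P|M_P-\sum_A|A|M_A\Big).$$
Summed over $P$, this telescopes to $(1/K+1/b)\,I\,\mathbb E M_R$. The root can be sold only if $M_R<C$, so it earns at most $(I/K)\,\mathbb E(C-M_R)$. Adding the two bounds gives the claim.

**Stationary version.** We now evaluate $M_A$ at the start of the current period. Call a node $A$ with parent $P$ *tight* if $M_A=M_P$. Call the root tight if $M_R=C$, in which case it cannot be sold.

Selling a tight child of $P$ increases $M_P$. This happens at most $C$ times for each $P$ and earns $|P|/b$ each time. Sales at tight nodes thus earn at most $hCI/b$ in total.

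At any time, each path from a leaf to the root has at most $C$ nodes that are not tight. The lengths of all such nodes therefore sum to at most $CI$. They earn at most $CI/(KT)$ in expectation per period, and at most $CI/K$ overall. ∎

## Appendix C. Proof of Lemma 3

We use the theorem of Kierstead & Trotter (1981). It provides an online algorithm that gives different colors to intersecting intervals and uses at most $3\omega-2$ colors whenever no point lies in more than $\omega$ intervals.

By (i), a selected product of tier $\kappa$ that uses leg $i$ contains the nearest tier-$\kappa$ leg of $G$ on one side of $i$, counting $i$ itself. By (ii), at most $2^{\kappa+2}$ selected requests of tier $\kappa$ use leg $i$. We can therefore color the selected requests of that tier online with $12\cdot2^\kappa$ colors.

Before the horizon starts, draw $\max\{1,2^{\kappa-1}\}$ of these colors uniformly for each tier. Run the selection rule and the coloring independently of this draw. Sell a selected request exactly when its color was drawn.

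Only tiers $\kappa\le\kappa(i)$ use leg $i$, so the number of sales on it is at most
$$1+\sum_{\kappa=1}^{\kappa(i)}2^{\kappa-1}=2^{\kappa(i)}\le c_i.$$
The policy is feasible, and it sells each selected request with probability at least $1/24$. ∎

## Appendix D. Proof of Lemma 4

For a set $S$ of requests, let $w_S(i)$ be its total weight on leg $i$.

**Step 1: Layers.** We split each class into layers. If $R$ is the set of its remaining requests, remove an inclusion-minimal $S\subseteq R$ with
$$w_S(i)\ge\min\{1,w_R(i)\}\quad\text{for all }i.$$
Call $S$ a layer, and repeat until the class is exhausted.

By minimality, each request of $S$ uses a leg at which its removal would violate this condition. Call such a leg a *witness*. Since every weight is at most 1, a witness $i$ has $w_S(i)<2$. A request of $S$ that uses an arbitrary leg $i$ contains the nearest witness on one side of $i$, counting $i$ itself. Hence $w_S(i)<4$ for all $i$.

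Among the layers of a class that use leg $i$, all but the last put weight at least 1 on it. By DLP feasibility and (ii), at most $(1+m)c_i$ layers use leg $i$ in total.

**Step 2: Reserving seats.** A *segment* of a layer is a maximal interval of legs used by that layer. Every request lies in one segment of its layer. Consider the polytope of vectors in $[0,1]^{\text{segments}}$ that put weight at most $c_i$ on each leg $i$. It contains the constant vector $1/(1+m)$, and it is integral because interval matrices are totally unimodular.

We can thus draw a random set of segments that covers each leg $i$ at most $c_i$ times and includes each segment with probability $1/(1+m)$. Reserve one seat along each drawn segment.

**Step 3: Selling.** When request $(t,j)$ arrives, mark it independently with probability $w_{t,j}/(18p_{t,j})$. Sell it if it is marked, its segment was drawn, and no earlier marked request of its layer intersects it. Sales within a layer are disjoint and use reserved seats, so this policy is feasible.

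An itinerary that intersects $A_j$ either is a proper subset of $A_j$ or contains its first or last leg. By (i) and Step 1, the earlier requests that can block $(t,j)$ weigh at most $1+4+4=9$. The probability that one of them arrives and is marked is at most $1/2$. This event, the draw of the segments and the outcome of period $t$ are independent. So $(t,j)$ is sold with probability at least $w_{t,j}/(36(1+m))$. ∎

## Appendix E. Proof of Lemma 5

Process the intervals in order. Give each the least rank $\ell\ge0$ for which its predecessors of rank $\ell$ weigh at most 1. If $A'$ is a predecessor of $A$, every predecessor of $A'$ is also one of $A$. The rank of $A'$ is therefore at most that of $A$. It remains to bound the ranks.

Let $w_\ell(i)$ be the weight of all intervals of rank $\ell$ on leg $i$, and let $U_\ell(i)=\sum_{\ell'<\ell}w_{\ell'}(i)$. For an interval $A$ of rank $\ell$, put
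$$\Phi(A)=\sum_{i\in A}\exp\big(\lambda U_\ell(i)\big).$$

We show by induction that $\Phi(A)\ge(e\lambda)^\ell$. This is clear for $\ell=0$. Suppose $A$ has rank $\ell+1$, so that its predecessors $A'$ of rank $\ell$ weigh more than 1. Using $\exp(x)\ge ex$, we obtain
$$\Phi(A)\ge e\lambda\sum_{i\in A}w_\ell(i)\exp\big(\lambda U_\ell(i)\big)\ge e\lambda\sum_{A'}w_{A'}\Phi(A')\ge(e\lambda)^{\ell+1}.$$
Since $\Phi(A)\le L\exp(\lambda\omega)$, every rank is at most $(\ln L+\lambda\omega)/(1+\ln\lambda)$. ∎
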